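# A short error analysis of singularity enriched physics informed neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singularity enriched physics informed neural networks (SEPINNs) solve Poisson problems on polygons by adding a corner singular function to a neural network. Hu, Jin and Zhou bounded the $L^2$ error of the method using very weak solutions, Rademacher complexity and Dudley's entropy integral. We give an elementary proof based on one Green identity and on rounding the trained parameters. Counterexamples show that the original bound is false for large penalty weights, so we prove it with the penalty factor corrected. The proof covers every geometry in which the original stability estimate is valid, and also a straight Dirichlet–Neumann junction, where it is not. At a reentrant Dirichlet–Neumann vertex we obtain the bound only for graded boundary sampling.

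**Key words.** Poisson equation, corner singularity, physics informed neural network, error estimate

**AMS subject classifications.** 65N12, 65N15

## 1. Introduction

Physics informed neural networks (PINNs) [15] solve a differential equation by minimizing a sampled residual over a class of networks. They lose accuracy on polygons, where the solution need not belong to $H^2$. The SEPINN of Hu, Jin and Zhou [11] represents the leading singularity explicitly and leaves only the regular part to the network. Related enrichments have since been used for optimal control [10] and for incompatible corner data [14].

This work concerns the main theoretical result on SEPINN, the error estimate [11, Theorem 4.4].

### 1.1. Problem setting

Let $\Omega\subset\mathbb R^2$ be a bounded polygon whose sides are divided between $\Gamma_D$ and $\Gamma_N$, with $|\Gamma_D|>0$. For $f\in L^\infty(\Omega)$, let $u^*$ be the weak solution of

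$$
-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \partial_nu=0\ \text{ on }\Gamma_N. \tag{1.1}
$$

Let $\widehat u$ be the SEPINN approximation with tolerance $\epsilon$ and penalty weights $\sigma_d,\sigma_n>0$; see Section 2. The theorem in [11] asserts that, with probability at least $1-3\tau$,

$$
\|u^*-\widehat u\|_{L^2(\Omega)}^2\le \frac{c}{\min(\sigma_d,\sigma_n)}\Big((1+\sigma_d+\sigma_n)\epsilon^2+e_r+\sigma_de_d+\sigma_ne_n\Big), \tag{1.2}
$$

where $e_r,e_d,e_n$ are explicit statistical errors and $c$ does not depend on the weights. We know of no other proof of this theorem. For the statistical part of such estimates, three approaches are close to ours.

- (i) The proof in [11] controls three function classes through Rademacher complexity and Dudley's integral. It imports six boundedness and Lipschitz estimates for networks.
- (ii) De Ryck and Mishra [7] combine a finite net of parameters with Hoeffding's inequality. This gives the rate $n^{-1/2}$ for $n$ samples.
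- (iii) Lu et al. [13] obtain fast rates through local Rademacher complexity, peeling and Talagrand's inequality.

### 1.2. Our contributions

We use a finite net as in (ii), but compare the empirical and continuous losses only up to a constant factor. The whole loss can then be treated as a single sum of nonnegative random variables. This leads to the following results.

- (i) We prove (1.2) with $\min(1,\sigma_d,\sigma_n)$ in the denominator, with probability $1-\tau$ and slightly smaller statistical errors (Theorem 3.3). This contains (1.2) whenever $\min(\sigma_d,\sigma_n)\le1$.
- (ii) We show that a correction is necessary. For large weights, (1.2) fails in every geometry, and on the L-shaped domain it fails even with unlimited samples (Examples 4.1 and 4.2).
- (iii) We show that the stability estimate used in [11] fails when the boundary condition changes type at an angle $\omega\ge\pi$ (Example 4.3). Theorem 3.3 still covers $\omega=\pi$, the geometry of [11, Example 5.2]. For $\omega>\pi$ we prove the same bound with graded Dirichlet samples (Corollary 3.4). **For that last geometry with uniform samples, we neither prove nor disprove the corrected bound.**

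The individual ideas are classical. Discretizing network parameters to obtain a $1/n$ rate goes back to Barron [2], the tail bound is Chernoff's [6], and sparse networks are counted as in [4]. The duality argument is the method of transposition; see [1, 3] for the Dirichlet problem on polygons. Beyond textbook facts, we quote only the two results on which the method and its network class are built: the singular function representation and the network approximation theorem.

Section 2 fixes the notation, Section 3 gives the proof, and Section 4 contains the counterexamples. Two short lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Singular function representation

Points where the boundary condition changes type count as vertices. As in [11], we assume that there is exactly one singular function. In polar coordinates $(r,\vartheta)$ at its vertex, of interior angle $\omega$, it is

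$$
S=\eta(r)\,r^\lambda\sin\lambda\vartheta\qquad\text{or}\qquad S=\eta(r)\,r^\lambda\cos\lambda\vartheta ,
$$

whichever satisfies the boundary conditions in (1.1). Here $\eta$ is a $C^2$ cutoff equal to one near $r=0$, and the support of $S$ meets only the two adjacent sides. The exponent is

$$
\lambda=\begin{cases}\pi/\omega,\quad \pi<\omega<2\pi, &\text{if both sides carry the same condition},\\ \pi/(2\omega),\quad \pi/2<\omega\le 3\pi/2, &\text{otherwise}.\end{cases}
$$

Thus $1/3\le\lambda<1$, and $\lambda<1/2$ only at a reentrant Dirichlet–Neumann vertex. Moreover, $\Delta S$ is bounded and $|\nabla S|\le cr^{\lambda-1}$.

**Lemma 2.1** (Grisvard [8, Sections 2.3–2.4]). *For $g\in L^2(\Omega)$, the weak solution of (1.1) with source $g$ has a unique representation $z=z_0+\kappa S$ with $z_0\in H^2(\Omega)$ and $\kappa\in\mathbb R$. It satisfies $\|z_0\|_{H^2(\Omega)}+|\kappa|\le c\|g\|_{L^2(\Omega)}$.*

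Write $u^*=w^*+\gamma^*S$. Following [11], we assume $w^*\in H^3(\Omega)$ and $|\gamma^*|\le B_\gamma$.

Green's identity

$$
\int_\Omega (z\Delta v-v\Delta z)=\int_{\partial\Omega}(z\,\partial_nv-v\,\partial_nz) \tag{2.1}
$$

holds for $v,z\in H^2(\Omega)+\mathbb RS$. Indeed, by bilinearity and antisymmetry, only the case $z=S$, $v\in H^2(\Omega)$ needs checking. For smooth $v$, remove the disc $\{r<t\}$; the new arc contributes $O(t^\lambda)$. The general case follows by density, since $\partial_nS\in L^1(\partial\Omega)$ and $H^2(\Omega)\hookrightarrow C(\overline\Omega)$.

### 2.2. Deep neural networks

A network of depth $L$ is the scalar function $w_\theta=a_L$, where

$$
a_1=A_1x+b_1,\qquad a_{\ell+1}=A_{\ell+1}\tanh(a_\ell)+b_{\ell+1},
$$

and $\theta$ lists the entries of all $A_\ell$ and $b_\ell$. Let $\mathcal N(L,N,B)$ consist of those networks with at most $N$ nonzero parameters, each of modulus at most $B$.

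The next result is [9, Proposition 4.8], applied after extending $w^*$ to a square. For the explicit depth and weight bounds, see [12, Theorem 4.1 and Remark 4.1].

**Lemma 2.2.** *There is a depth $L\ge2$ with the following property. For every $\mu\in(0,1)$ there is $C_\mu\ge2$, depending also on $\Omega$ and $\|w^*\|_{H^3(\Omega)}$, such that for every $\epsilon\in(0,1)$ the class*

$$
\mathcal W_\epsilon=\mathcal N(L,N,B),\qquad N=\big\lceil C_\mu\epsilon^{-2/(1-\mu)}\big\rceil,\quad B=C_\mu\epsilon^{-18/(1-\mu)},
$$

*contains a function within $\epsilon$ of $w^*$ in $H^2(\Omega)$.*

Fix $\mu$. Since $2+\frac{16+2\mu}{1-\mu}=\frac{18}{1-\mu}$, this is the class used in [11].

By deleting neurons with no nonzero outgoing weight and then padding with zeros, we may give every hidden layer width $N$. The parameters then range over the compact set

$$
\Theta=\{\theta\in\mathbb R^D:\ |\theta|_{\ell^0}\le N,\ |\theta|_{\ell^\infty}\le B\},\qquad D\le cN^2 .
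$$

We put

$$
K=BN,\qquad P=BK^{L-1},
$$

so that $2\le K\le P$.

### 2.3. Singularity enriched PINN

For $p=(\theta,\gamma)\in\mathcal P:=\Theta\times[-B_\gamma,B_\gamma]$, let $u_p=w_\theta+\gamma S$. The continuous loss is

$$
\mathcal L_\sigma(p)=\|\Delta u_p+f\|_{L^2(\Omega)}^2+\sigma_d\|w_\theta\|_{L^2(\Gamma_D)}^2+\sigma_n\|\partial_nw_\theta\|_{L^2(\Gamma_N)}^2 .
$$

It is the expectation of the empirical loss

$$
\widehat{\mathcal L}_\sigma(p)=\frac{|\Omega|}{N_r}\sum_{i=1}^{N_r}(\Delta u_p+f)^2(X_i)+\frac{\sigma_d|\Gamma_D|}{N_d}\sum_{j=1}^{N_d}w_\theta^2(Y_j)+\frac{\sigma_n|\Gamma_N|}{N_n}\sum_{k=1}^{N_n}(\partial_nw_\theta)^2(Z_k),
$$

where $X_i,Y_j,Z_k$ are independent and uniform on $\Omega,\Gamma_D,\Gamma_N$. Neumann terms are omitted throughout if $\Gamma_N=\emptyset$. The SEPINN approximation is $\widehat u=u_{\widehat p}$, where $\widehat p$ is any minimizer of $\widehat{\mathcal L}_\sigma$ over $\mathcal P$.

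For $\tau\in(0,1)$, set $H=N\log K+\log(1/\tau)$ and

$$
e_r=P^4\sqrt{H/N_r},\qquad e_d=K^2\sqrt{H/N_d},\qquad e_n=P^2\sqrt{H/N_n}. \tag{2.2}
$$

Up to constants, the expressions in [11, Lemma 4.3] are obtained by adding $N\log N_r$, $N\log N_d$ and $N\log N_n$, respectively, to $H$. A bound in terms of (2.2) therefore implies the same bound in terms of those expressions.

The constant $c$ never depends on $\epsilon$, $\tau$, the penalty weights or the sample sizes.

## 3. Error analysis

Write

$$
\underline\sigma=\min(1,\sigma_d,\sigma_n),\qquad \overline\sigma=1+\sigma_d+\sigma_n,\qquad \delta=K^{-1}+\min_{\theta\in\Theta}\|w_\theta-w^*\|_{H^2(\Omega)} .
$$

By Lemma 2.2, $\delta\le2\epsilon$. Let $\mathcal L_1$ denote the loss with both weights equal to one, so that $\mathcal L_1\le\mathcal L_\sigma/\underline\sigma$.

The first lemma bounds the error by the loss. When $\lambda>1/2$, only the case $\alpha=1$ is needed.

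**Lemma 3.1.** *Let $1/2\le\alpha\le1$ and $\alpha<2\lambda$. For every $p\in\mathcal P$,*

$$
\|u_p-u^*\|_{L^2(\Omega)}^2\le cK^2\min\big(1,K^{-2}\mathcal L_1(p)\big)^\alpha ,
$$

*where $c$ may depend on $\alpha$.*

*Proof.* Let $v=u_p-u^*$, and let $z$ solve (1.1) with source $v$. By (2.1),

$$
\|v\|_{L^2(\Omega)}^2=-\int_\Omega z\,(\Delta u_p+f)+\int_{\Gamma_N}z\,\partial_nw_\theta-\int_{\Gamma_D}w_\theta\,\partial_nz. \tag{3.1}
$$

Let $q=2/(2-\alpha)\le2$. Since $\alpha<2\lambda$, we have $r^{\lambda-1}\in L^q(0,1)$. Lemma 2.1 and the trace theorem therefore give

$$
\|z\|_{L^2(\Omega)}+\|z\|_{L^2(\Gamma_N)}+\|\partial_nz\|_{L^q(\Gamma_D)}\le c\|v\|_{L^2(\Omega)} .
$$

Put $\rho=\mathcal L_1(p)^{1/2}$. The exponent conjugate to $q$ is $2/\alpha$. The bound $|w_\theta|\le K$ of Lemma A.1 gives $\|w_\theta\|_{L^{2/\alpha}(\Gamma_D)}\le K^{1-\alpha}\rho^\alpha$. Hölder's inequality in (3.1) now yields

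$$
\|v\|_{L^2(\Omega)}\le c\,(\rho+K^{1-\alpha}\rho^\alpha).
$$

This proves the claim if $\rho\le K$. If $\rho>K$, use the trivial bound $\|v\|_{L^2(\Omega)}\le cK$. ∎

The second lemma is the entire statistical argument.

**Lemma 3.2.** *With probability at least $1-\tau$, every minimizer $\widehat p$ satisfies*

$$
\mathcal L_\sigma(\widehat p)\le c\,(\overline\sigma\delta^2+mH),\qquad\text{where}\quad m=\frac{P^4}{N_r}+\frac{\sigma_dK^2}{N_d}+\frac{\sigma_nP^2}{N_n}.
$$

*Proof.* Let $\bar\theta$ attain the minimum in the definition of $\delta$, and put $\bar p=(\bar\theta,\gamma^*)$. By the trace theorem,

$$
\mathcal L_\sigma(\bar p)\le c\,\overline\sigma\delta^2. \tag{3.2}
$$

*Rounding.* Let $h=K^{-3L-1}$. For $p\in\mathcal P$, obtain $p'$ by rounding each coordinate toward zero to a multiple of $h$. The segment from $p$ to $p'$ stays in $\mathcal P$, and at most $N$ coordinates of $\theta$ move. By Lemma A.1, each of the three residuals changes pointwise by at most $cNP^3h\le c/K\le c\delta$. Hence, for every sample,

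$$
\mathcal L_\sigma(p)\le2\mathcal L_\sigma(p')+c\,\overline\sigma\delta^2,\qquad \widehat{\mathcal L}_\sigma(p')\le2\widehat{\mathcal L}_\sigma(p)+c\,\overline\sigma\delta^2. \tag{3.3}
$$

A rounded $\theta$ is specified by $N$ positions and $N$ values. Thus the set $\mathcal G$ of all rounded parameters satisfies

$$
|\mathcal G|\le\big(D(1+2B/h)\big)^N(1+2B_\gamma/h),\qquad\text{so}\qquad t:=\log\frac{|\mathcal G|+1}{\tau}\le cH .
$$

*Sampling.* For fixed $p$, Lemma A.1 shows that $\widehat{\mathcal L}_\sigma(p)$ is a sum of independent variables with values in $[0,cm]$. By Lemma A.2 and a union bound, with probability at least $1-\tau$,

$$
\mathcal L_\sigma(p)\le2\widehat{\mathcal L}_\sigma(p)+cmt\quad\text{for all }p\in\mathcal G,\qquad \widehat{\mathcal L}_\sigma(\bar p)\le2\mathcal L_\sigma(\bar p)+cmt. \tag{3.4}
$$

Put $E=\overline\sigma\delta^2+mH$. On this event, (3.3), (3.4) and the inequality $\widehat{\mathcal L}_\sigma(\widehat p)\le\widehat{\mathcal L}_\sigma(\bar p)$ give

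$$
\mathcal L_\sigma(\widehat p)\le 2\mathcal L_\sigma(\widehat p\,')+cE\le4\widehat{\mathcal L}_\sigma(\widehat p\,')+cE\le8\widehat{\mathcal L}_\sigma(\widehat p)+cE\le16\mathcal L_\sigma(\bar p)+cE .
$$

Now apply (3.2). ∎

The two lemmas yield the error estimate.

**Theorem 3.3.** *Let $\lambda\ge1/2$. For all $\epsilon,\tau\in(0,1)$, all $\sigma_d,\sigma_n>0$ and all sample sizes, with probability at least $1-\tau$, every SEPINN approximation satisfies*

$$
\|u^*-\widehat u\|_{L^2(\Omega)}^2\le\frac{c}{\min(1,\sigma_d,\sigma_n)}\Big((1+\sigma_d+\sigma_n)\epsilon^2+e_r+\sigma_de_d+\sigma_ne_n\Big). \tag{3.5}
$$

*Proof.* Let $\alpha$ be as in Lemma 3.1. For $x,y\ge0$ we have $\min(1,x+y)^\alpha\le x^\alpha+\sqrt y$. Lemmas 3.1 and 3.2 thus give

$$
\begin{aligned}
\|u^*-\widehat u\|_{L^2(\Omega)}^2&\le cK^{2-2\alpha}\big(\overline\sigma\delta^2/\underline\sigma\big)^\alpha+cK\big(mH/\underline\sigma\big)^{1/2}\\
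&\le\frac c{\underline\sigma}\Big(\overline\sigma\,(K^{1-\alpha}\delta^\alpha)^2+e_r+\sigma_de_d+\sigma_ne_n\Big).
\end{aligned}
$$

The second line uses $K\le P\le P^2$ and the fact that $1,\sigma_d,\sigma_n,\overline\sigma$ are all at least $\underline\sigma$. If $\lambda>1/2$, take $\alpha=1$, and the proof is complete.

If $\lambda=1/2$, we use the slack provided by $\mu$. Let $\epsilon'=C_{\mu/2}\,\epsilon^{(1-\mu/2)/(1-\mu)}$, and note that $K^{-1}\le\epsilon'$. If $\epsilon'<1$, the class of Lemma 2.2 for the pair $(\epsilon',\mu/2)$ is contained in $\mathcal W_\epsilon$, so $\delta\le2\epsilon'$. If $\epsilon'\ge1$, the same bound is trivial. Take $\alpha=1-\mu/42$. Since $K\le c\epsilon^{-20/(1-\mu)}$,

$$
K^{1-\alpha}\delta^\alpha\le c\,\epsilon^{[\alpha(1-\mu/2)-20(1-\alpha)]/(1-\mu)}\le c\,\epsilon ,
$$

because the bracket is at least $1-\mu/2-21(1-\alpha)=1-\mu$. ∎

*Remark 3.1.* For $\lambda>1/2$, the two lemmas also give directly

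$$
\|u^*-\widehat u\|_{L^2(\Omega)}^2\le c\,\underline\sigma^{-1}(\overline\sigma\epsilon^2+mH).
$$

Here the statistical terms decay like $N_r^{-1}$, $N_d^{-1}$ and $N_n^{-1}$, faster than those in (2.2).

For the remaining geometry, the same proof works if the Dirichlet points are concentrated near the vertex.

**Corollary 3.4.** *Draw the points $Y_j$ with density proportional to $r^{-1/2}$ on $\Gamma_D$, and replace $|\Gamma_D|$ in $\widehat{\mathcal L}_\sigma$ by $\int_{\Gamma_D}r^{-1/2}$. Then Theorem 3.3 holds without the restriction $\lambda\ge1/2$.*

*Proof.* The Dirichlet term of $\mathcal L_\sigma$ becomes $\sigma_d\int_{\Gamma_D}w_\theta^2\,r^{-1/2}$. Since $\lambda>1/4$, the function $z$ in (3.1) satisfies $\int_{\Gamma_D}|\partial_nz|^2r^{1/2}\le c\|v\|_{L^2(\Omega)}^2$. The Cauchy–Schwarz inequality then gives Lemma 3.1 with $\alpha=1$. Estimate (3.2) still holds because $H^2(\Omega)\hookrightarrow C(\overline\Omega)$. The rest of the argument is unchanged. ∎

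## 4. Counterexamples

The examples below explain the differences between (1.2) and (3.5), and are not used in the proof. The first two use only that each statistical error tends to zero as its sample size grows. They therefore apply equally to the expressions in [11].

**Example 4.1** (the bound (1.2) fails in every geometry). Fix $N_r$ and a disc $U\subset\Omega$ with $N_r|U|\le|\Omega|/2$. Take $0\ne u^*\in C_c^\infty(U)$ and $f=-\Delta u^*$. With probability at least $1/2$, no $X_i$ lies in $U$. In that case $p=0$ has zero empirical loss and is a minimizer.

With $\tau=1/10$ and $\sigma_d=\sigma_n=\sigma\ge1$, the bound (1.2) would therefore imply

$$
\|u^*\|_{L^2(\Omega)}^2\le c\,(3\epsilon^2+e_r/\sigma+e_d+e_n).
$$

Taking first $\epsilon$ small and then $\sigma,N_d,N_n$ large gives a contradiction.

The next example shows that correcting only the statistical terms would not suffice.

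**Example 4.2** (failure with unlimited samples). Let $\Omega=(-1,1)^2\setminus([0,1)\times(-1,0])$ and $\Gamma_D=\partial\Omega$. Choose $x_0\in(-1,0)\times\{0\}$ outside the support of $S$, and $u^*\in C_c^\infty(\Omega)$ with $u^*(x_0)=1$. Suppose that (1.2) holds, even with arbitrary $\sigma_d$-dependent coefficients in front of $e_r$ and $e_d$.

Fix $\epsilon$ and $\sigma_d\ge1$, and let the sample sizes grow. The uniform law of large numbers on the compact set $\mathcal P$ yields a point $p$ with

$$
\mathcal L_\sigma(p)\le\mathcal L_\sigma(0)+1=\|f\|_{L^2(\Omega)}^2+1,\qquad\|u_p-u^*\|_{L^2(\Omega)}\le c\epsilon .
$$

Let $\sigma_d\to\infty$ and pass to a convergent subsequence in $\mathcal P$. The limit $u_\epsilon=w_\epsilon+\gamma_\epsilon S$ satisfies

$$
w_\epsilon|_{\partial\Omega}=0,\qquad\|\Delta u_\epsilon\|_{L^2(\Omega)}\le c,\qquad\|u_\epsilon-u^*\|_{L^2(\Omega)}\le c\epsilon .
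$$

By Lemma 2.1, the family $(u_\epsilon)$ is precompact in $C(\overline\Omega)$, so $u_\epsilon(x_0)\to1$ as $\epsilon\to0$. However, $w_\epsilon$ is real analytic and vanishes on the side $(0,1)\times\{0\}$, hence on the whole horizontal axis. Thus $u_\epsilon(x_0)=0$, a contradiction.

The last example concerns the angle $\pi$, which is a known threshold for mixed problems with $L^2$ boundary estimates [5].

**Example 4.3** (failure of $L^2$ stability for $\lambda\le1/2$). For $w\in H^2(\Omega)$, let $\zeta=w+z$, where $z$ solves (1.1) with source $\Delta w$. Then $\zeta$ is harmonic and has the same mixed boundary data as $w$. The proof of [11, Lemma 4.2] uses the estimate

$$
\|\zeta\|_{L^2(\Omega)}\le c\big(\|w\|_{L^2(\Gamma_D)}+\|\partial_nw\|_{L^2(\Gamma_N)}\big)
$$

for $w\in\mathcal W_\epsilon$. If this held uniformly in $\epsilon$, it would extend to all smooth $w$ by density.

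Let $\Gamma$ be the open Dirichlet side at the singular vertex. Extend $g\in C_c^\infty(\Gamma)$ to a smooth $w$ vanishing near the other sides. By (2.1),

$$
\Big|\int_\Gamma g\,\partial_nS\Big|=\Big|\int_\Omega\zeta\,\Delta S\Big|\le c\|g\|_{L^2(\Gamma)} .
$$

Hence $\partial_nS\in L^2(\Gamma)$. This is false for $\lambda\le1/2$, because $|\partial_nS|=\lambda r^{\lambda-1}$ near the vertex.

## 5. Conclusions

With its penalty factor corrected, the SEPINN error estimate follows from Green's identity, rounding of the parameters and an elementary tail bound. The same argument covers the straight Dirichlet–Neumann junction, and gives a faster statistical rate when $\lambda>1/2$. It remains open whether (3.5) holds with uniform sampling at a reentrant Dirichlet–Neumann vertex.

## Appendix A. Technical preliminaries

Differentiating in $x$ and $\theta$ together gives all the required network estimates in one induction.

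**Lemma A.1.** *On $\overline\Omega\times\Theta$ we have $|w_\theta(x)|\le K$. Every partial derivative of $w_\theta(x)$ of order $k\in\{1,2,3\}$ in the joint variable $(x,\theta)$ is bounded there by $cP^k$, with $c=c(L,\Omega)$.*

*Proof.* The first claim follows from $|\tanh|\le1$ and $|\theta|_{\ell^1}\le K$.

For the second, let $P_\ell=BK^{\ell-1}$, and let $\partial^k$ denote any partial derivative of order $k$. We show that $|\partial^ka_\ell|\le cP_\ell^k$ componentwise for $1\le k\le3$. This is clear for $a_1=A_1x+b_1$.

Suppose it holds for $a_\ell$. Since $\tanh$ and its first three derivatives are bounded, the chain rule gives $|\partial^k\tanh(a_\ell)|\le cP_\ell^k$ for $0\le k\le3$. Apply Leibniz's rule to a component of $A_{\ell+1}\tanh(a_\ell)+b_{\ell+1}$. Each row of $A_{\ell+1}$ has $\ell^1$ norm at most $K$, and a derivative falls on a matrix entry in at most $k$ nonzero terms. Hence

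$$
|\partial^ka_{\ell+1}|\le cKP_\ell^k+ckP_\ell^{k-1}+1\le cP_{\ell+1}^k .
$$

Finally, $P_L=P$. ∎

**Lemma A.2.** *Let $T$ be a finite sum of independent random variables with values in $[0,M]$, and let $t>0$. Each of the inequalities*

$$
\mathbb ET\le2T+2Mt,\qquad T\le2\,\mathbb ET+Mt
$$

*fails with probability at most $e^{-t}$.*

*Proof.* On $[0,1]$, convexity gives $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Apply these to each summand divided by $M$. By independence and $1+x\le e^x$,

$$
\mathbb E\,e^{(\mathbb ET/2-T)/M}\le1,\qquad\mathbb E\,e^{(T-2\mathbb ET)/M}\le1 .
$$

Markov's inequality gives both claims. ∎
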